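# The Critical Consensus Distance for Acceleration

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized SGD keeps its centralized rate while the local models stay within a critical consensus distance (Kong et al., 2021). With exact gradients, this distance is $\alpha\|\nabla f\|/L$ with $\alpha=1/\sqrt8$. We study how far the guarantee extends to momentum. We take exact gradients of $L$-smooth, possibly non-convex local losses whose average is $\mu$-strongly convex, and put $\kappa=L/\mu$.

For fixed $\alpha\in(0,1)$, every deterministic method driven by the averaged gradients needs
$$\Omega\big(\kappa^{\beta}\log\tfrac1\varepsilon\big)\text{ iterations},\qquad \beta=\frac{\pi}{2(\pi-\arcsin\alpha)}>\frac12,$$
in the worst case over dimensions, losses and admissible disagreements. For quadratic averages and $\varepsilon\le1/\kappa$, a fractional version of Nesterov's method matches this bound. The critical distance for full acceleration is then of order $\|\nabla f\|/(L\log\kappa)$.

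For general strongly convex averages and $\alpha\le c/\log\kappa$, a recursive momentum method needs $O(\kappa^{1/2+4/\ln(1/\alpha)}\log\frac1\varepsilon)$ iterations. Both upper bounds hold for arbitrary relative gradient errors of size $\alpha$. Hence, for every $\delta>0$, the optimal rate survives relative errors $\kappa^{-\delta}$ as $\kappa\to\infty$. The best earlier guarantee we know of requires $\delta\ge1/2$.

## 1 Introduction

Decentralized training replaces exact averaging by gossip, so the nodes evaluate their gradients at different points. Kong et al. (2021) measure this discrepancy by the consensus distance $\Xi_t$. They prove that decentralized SGD (D-SGD) with stepsize $\gamma$ and noise variance $\sigma^2$ on $n$ nodes has the centralized rate whenever
$$\Xi_t^2\le\frac{\gamma\sigma^2}{Ln}+\frac{\|\nabla f(\bar x_t)\|^2}{8L^2}.\tag{CCD}$$
This *critical consensus distance* (CCD) involves neither the topology nor the heterogeneity of the data. It can therefore serve as a target for any communication scheme.

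Their theory omits momentum, while their main experiments use it. We ask whether a target of this form also preserves the gain from momentum. For strongly convex objectives, that gain is the reduction of the iteration count from order $\kappa$ to order $\sqrt\kappa$. We set $\sigma=0$ and allow a general tolerance $\Xi_t\le\alpha\|\nabla f(\bar x_t)\|/L$.

**Table 1: Iterations per unit of $\log(1/\varepsilon)$**, for exact local gradients, a strongly convex average and small $\varepsilon$.

| Local losses | Average | Tolerance | Method | Iterations |
|---|---|---|---|---|
| smooth | quadratic | $\alpha\le\alpha_0<1$ | best possible | $\Theta(\kappa^{\beta})$ |
| smooth | quadratic | fixed $\alpha>0$ | stationary, fixed memory | $\Omega(\kappa)$ |
| smooth | general | $\alpha\le c/\log\kappa$ | recursive momentum | $O(\kappa^{1/2+4/\ln(1/\alpha)})$ |
| smooth, convex | general | $\alpha\le1/\sqrt8$ | restarted Nesterov | $O(\sqrt\kappa)$ |

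Our findings are as follows. (i) The CCD does not preserve acceleration. At $\alpha=1/\sqrt8$, no deterministic method driven by the averaged gradients improves on the exponent $\beta\approx0.565$. (ii) This exponent is exact for quadratic averages, and full acceleration returns once the distance is smaller by a factor $\log\kappa$. (iii) For non-quadratic averages, a reduction by any power of $\kappa$ is enough. (iv) At a fixed tolerance, heavy-ball and Nesterov momentum with constant parameters gain at most a constant factor in the worst case, however they are tuned.

The lower bounds use non-convex local losses, as they must by the last row of Table 1.

## 2 Related Work

### 2.1 Consensus Distance and Decentralized Acceleration

Condition (CCD) comes from the descent lemma of Koloskova et al. (2020). Lin et al. (2021) use it to interpret the gains of a decentralized momentum method. Later work studies when to communicate (Zhu et al., 2025) and how disagreement regularizes training (Wang and Johansson, 2026).

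Accelerated decentralized methods commonly run enough gossip steps to make the disagreement very small. Rogozin et al. (2021) do so for convex local losses, using the inexact oracles of Devolder et al. (2014). Ye et al. (2023) allow non-convex local losses. Our question is how much disagreement an accelerated method can tolerate.

### 2.2 Gradient Methods with Relative Errors

Our tolerance produces a gradient error of at most $\alpha\|\nabla f\|$. Gradient descent withstands every $\alpha<1$ (de Klerk et al., 2017). Lessard et al. (2016) and Gannot (2022) study momentum under such errors with tools from robust control. The optimal rate was shown to persist for $\alpha=O(1/\kappa)$ by Vasin et al. (2023), and for $\alpha=O(\kappa^{-1/2})$ by Kornilov et al. (2023). The latter is the closest result to our upper bounds. We know of no earlier determination of the optimal exponent at fixed $\alpha$.

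Several of our tools are classical:

- Lower bounds from complex spectra and conformal maps appear in Nevanlinna (1993) and, for games, in Azizian et al. (2020).
- Resisting rotations are due to Nemirovski and Yudin (1983). Arjevani et al. (2016) prove lower bounds for stationary methods.
- The use of fractional powers to keep a constant phase margin, and the relation between gain and phase, go back to Bode (1945).
- Our recursive method nests the scheme of Monteiro and Svaiter (2013) with recursive regularization (Allen-Zhu, 2018; Lan et al., 2023). Our contribution there is a nesting in which relative errors do not compound across levels.

## 3 Theoretical Limits of Consensus Control

This section determines the optimal rate for quadratic averages. The proofs are in Appendix A.

### 3.1 Notation and Setting

The nodes minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$.

**Assumption 1 (Smoothness and strong convexity).** Each $\nabla f_i$ is $L$-Lipschitz. The average $f$ is $\mu$-strongly convex with minimizer $x^\star$, and $\kappa=L/\mu\ge2$.

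We place no bound on heterogeneity. At iteration $t$, node $i$ holds $x_{i,t}$. Put
$$\bar x_t=\frac1n\sum_ix_{i,t},\qquad \Xi_t^2=\frac1n\sum_i\|x_{i,t}-\bar x_t\|^2,\qquad g_t=\frac1n\sum_i\nabla f_i(x_{i,t}).$$

**Assumption 2 (Consensus tolerance $\alpha\in(0,1)$).** For all $t$, $\ \Xi_t\le\alpha\|\nabla f(\bar x_t)\|/L$.

Together, the two assumptions give
$$\|g_t-\nabla f(\bar x_t)\|\le L\Xi_t\le\alpha\|\nabla f(\bar x_t)\|.\tag{1}$$

A *method* is a deterministic rule that computes $\bar x_{t+1}$ from $\bar x_0,g_0,\dots,g_t$ and $\mu,L,\alpha$. As with (CCD), a guarantee must hold for all local models allowed by Assumption 2. *Accuracy $\varepsilon$* means $\|\bar x_T-x^\star\|\le\varepsilon\|\bar x_0-x^\star\|$, where $\varepsilon\le1/2$.

A *momentum method* has the form $\bar x_{t+1}=\bar x_t-\sum_{s\le t}h_{t,s}g_s$ with predetermined scalars $h_{t,s}$. It is the average of the decentralized iteration
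$$X_{t+1}=\Big(X_t-\sum_{s\le t}h_{t,s}\nabla f(X_s)\Big)W_t.\tag{D-MOM}$$
Here $X_t$ and $\nabla f(X_t)$ have columns $x_{i,t}$ and $\nabla f_i(x_{i,t})$, and $W_t$ is doubly stochastic. All our upper bounds use momentum methods.

Throughout, we write
$$\theta=\arcsin\alpha,\qquad \nu=2-\frac{2\theta}\pi,\qquad\beta=\frac1\nu,\qquad\kappa'=1+(1-\alpha^2)(\kappa-1).$$

### 3.2 The Cost of Disagreement

**Theorem 3.1 (Lower bound).** Fix a method, a horizon $T$ and an even $n$. There are a dimension $d$ independent of $n$, quadratic losses satisfying Assumption 1, and local models satisfying Assumption 2, such that
$$\|\bar x_T-x^\star\|\ge\Big(\frac{\kappa'^{\,\beta}-1}{\kappa'^{\,\beta}+1}\Big)^{T}\|\bar x_0-x^\star\|>0.$$
In particular, guaranteeing accuracy $\varepsilon$ takes at least $\frac12(\kappa'^{\,\beta}-1)\ln\frac1\varepsilon$ iterations.

As $\alpha\to0$, the ratio becomes the classical $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. As $\alpha\to1$, the exponent $\beta$ tends to that of gradient descent.

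The disagreement in the theorem is chosen adversarially, but valid gossip steps can produce it.

**Proposition 3.2 (Realization by gossip).** Take a momentum method with $\sum_{s\le t}h_{t,s}\ne0$ for all $t<T$, such as heavy-ball or Nesterov momentum. With $n=2d$, the local models in Theorem 3.1 can be taken to be a run of (D-MOM). The initial models satisfy Assumption 2, and each $W_t$ reduces the consensus distance of every input by at least half.

### 3.3 Attaining the Optimal Exponent

For $\lambda\in(0,1)$, define *fractional momentum* by
$$\bar x_t=\bar x_0+\sum_{k=1}^tc_k\big(\bar x_{t-k}-\gamma g_{t-k}-\bar x_0\big),\qquad c_k=\frac{(-1)^{k+1}\binom\nu k(1-\lambda)^k}{1-\lambda^\nu}.\tag{2}$$
For $\nu=1$ this is gradient descent, and for $\nu=2$ it is Nesterov's extrapolation. The tolerance selects an order between the two.

**Theorem 3.3 (Fractional momentum).** Let $\alpha\le\alpha_0<1$. Let $f$ be quadratic with Hessian spectrum in $[\mu,L]$, and suppose $\|g_t-\nabla f(\bar x_t)\|\le\alpha\|\nabla f(\bar x_t)\|$ for all $t$. With $\gamma,\lambda$ as in Appendix A.3, iteration (2) satisfies
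$$\|\bar x_t-x^\star\|\le C\kappa^3\exp(-ct/\kappa^\beta)\,\|\bar x_0-x^\star\|,$$
where $c,C>0$ depend only on $\alpha_0$.

By (1), the theorem applies under Assumptions 1 and 2 whenever the average is quadratic. Since $\frac\alpha{2\pi}\le\beta-\frac12\le\frac\alpha2$, Theorems 3.1 and 3.3 give the following.

**Corollary 3.4 (Critical consensus distance for acceleration).** For quadratic averages, $\alpha\le\alpha_0<1$ and $\varepsilon\le1/\kappa$, the optimal dimension-free iteration count is $\Theta(\kappa^\beta\log\frac1\varepsilon)$, with constants depending only on $\alpha_0$. It is $O(\sqrt\kappa\log\frac1\varepsilon)$ if and only if $\alpha=O(1/\log\kappa)$.

## 4 Inspecting the Roles of Curvature, Memory and Convexity

### 4.1 Non-Quadratic Objectives

**Any polynomially small tolerance preserves acceleration.** The proof of Theorem 3.3 needs a constant Hessian. For general objectives we use a different method. It accelerates for at most $\alpha^{-2}$ steps at a time, and computes each step by calling itself on a better-conditioned problem. It then measures a fresh gradient at the returned point, so that errors from the inner call do not accumulate in the outer momentum.

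**Theorem 4.1 (Recursive momentum).** Let $f$ be $L$-smooth and $\mu$-strongly convex, and put $\ell=1+\lceil\log_2\kappa\rceil$. Suppose $\|g_t-\nabla f(\bar x_t)\|\le\alpha\|\nabla f(\bar x_t)\|$ for all $t$, where $0<\alpha\le10^{-6}/\ell$. Then a momentum method reaches accuracy $\varepsilon$ in
$$O\big(\kappa^{\frac12+\frac4{\ln(1/\alpha)}}\log\tfrac1\varepsilon\big)$$
iterations, with an absolute implied constant.

For $\alpha=\kappa^{-\delta}$ and large $\kappa$, this is $O(e^{4/\delta}\sqrt\kappa\log\frac1\varepsilon)$. For $\alpha=10^{-6}/\ell$ it is $\kappa^{1/2+o(1)}\log\frac1\varepsilon$. We have not optimized the constants.

### 4.2 Momentum with Fixed Memory

**Tuning standard momentum does not help.** A *stationary method with memory $k$* has the form
$$\bar x_t=\sum_{j=1}^k(q_j\bar x_{t-j}-p_jg_{t-j}),\qquad\sum_jq_j=1,$$
with $\bar x_s=\bar x_0$ and $g_s=0$ for $s<0$. Its real coefficients may depend on $\mu,L,\alpha$. Heavy-ball and Nesterov momentum with constant parameters have $k=2$.

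**Proposition 4.2 (Memory lower bound).** Suppose such a method has error $O(\rho^t)$, with $0<\rho<1$, on every quadratic instance with $n=d=2$ that satisfies Assumptions 1 and 2. Then
$$1-\rho\le\frac{2e^{2\pi k/\theta}}{\kappa'}.$$

At fixed $\alpha$, a stationary method therefore needs memory $\Omega(\log\kappa)$ to reach any exponent below one.

### 4.3 Convex Local Losses

**Local convexity restores the original CCD.** The next statement follows quickly from the inexact-oracle viewpoint of Devolder et al. (2014). It covers the i.i.d. case $f_i=f$.

**Proposition 4.3 (Convex local losses).** Let Assumptions 1 and 2 hold with $\alpha\le1/\sqrt8$, and let every $f_i$ be convex. Then Nesterov's method with restarts reaches accuracy $\varepsilon$ in $O(\sqrt\kappa\log\frac1\varepsilon)$ iterations.

## 5 Implications for Consensus Control

**The target depends on the optimizer and on the local losses.** Under Assumption 1 and with exact gradients, (CCD) is enough for acceleration if each node has a convex loss. If only the average is convex, a tighter target can change the exponent of the convergence time.

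**The required tightening is mild.** Suppose each gossip step multiplies $\Xi^2$ by at most $1-p$. From a configuration satisfying (CCD) with $\sigma=0$, tolerance $c/\log\kappa$ is reached in $O(p^{-1}\log\log\kappa)$ further steps for large $\kappa$. The corresponding bound for tolerance $\kappa^{-1/2}$ is $O(p^{-1}\log\kappa)$. This comparison concerns a single iteration, and we make no claim about optimal total communication.

## 6 Conclusion

With exact gradients and a strongly convex quadratic average, a consensus tolerance $\alpha$ changes the optimal exponent of $\kappa$ from $1/2$ to $\pi/(2\pi-2\arcsin\alpha)$. For general strongly convex averages, the same lower bound holds, and every polynomially small tolerance permits full acceleration.

Two questions remain open. We do not know the optimal exponent for non-quadratic averages at fixed $\alpha$. Our upper bounds also do not cover stochastic gradients.

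## References

- Allen-Zhu, Z. How to make the gradients small stochastically. NeurIPS, 2018.
- Arjevani, Y., Shalev-Shwartz, S., Shamir, O. On lower and upper bounds in smooth and strongly convex optimization. JMLR, 2016.
- Azizian, W., Scieur, D., Mitliagkas, I., Lacoste-Julien, S., Gidel, G. Accelerating smooth games by manipulating spectral shapes. AISTATS, 2020.
- Bode, H. *Network Analysis and Feedback Amplifier Design.* 1945.
- de Klerk, E., Glineur, F., Taylor, A. On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions. Optim. Lett., 2017.
- Devolder, O., Glineur, F., Nesterov, Y. First-order methods of smooth convex optimization with inexact oracle. Math. Program., 2014.
- Gannot, O. A frequency-domain analysis of inexact gradient methods. Math. Program., 2022.
- Koloskova, A., Loizou, N., Boreiri, S., Jaggi, M., Stich, S. A unified theory of decentralized SGD with changing topology and local updates. ICML, 2020.
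- Kong, L., Lin, T., Koloskova, A., Jaggi, M., Stich, S. Consensus control for decentralized deep learning. ICML, 2021.
- Kornilov, N., et al. Intermediate gradient methods with relative inexactness. Preprint, 2023.
- Lan, G., Ouyang, Y., Zhang, Z. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. Preprint, 2023.
- Lessard, L., Recht, B., Packard, A. Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim., 2016.
- Lin, T., Karimireddy, S. P., Stich, S., Jaggi, M. Quasi-global momentum. arXiv:2102.04761, 2021.
- Monteiro, R., Svaiter, B. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. SIAM J. Optim., 2013.
- Nemirovski, A., Yudin, D. *Problem Complexity and Method Efficiency in Optimization.* 1983.
- Nevanlinna, O. *Convergence of Iterations for Linear Equations.* 1993.
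- Rogozin, A., et al. Towards accelerated rates for distributed optimization over time-varying networks. OPTIMA, 2021.
- Vasin, A., Gasnikov, A., Dvurechensky, P., Spokoiny, V. Accelerated gradient methods with absolute and relative noise in the gradient. Optim. Methods Softw., 2023.
- Wang, Z., Johansson, M. Decentralized SGD with controlled disagreement finds flatter minima. arXiv:2602.02899, 2026.
- Ye, H., Luo, L., Zhou, Z., Zhang, T. Multi-consensus decentralized accelerated gradient descent. JMLR, 2023.
- Zhu, T., Zhang, T., Wang, M., Zhou, Z., Wang, C. On the surprising effectiveness of a single global merging in decentralized learning. arXiv:2507.06542, 2025.

## Appendix A Proofs

Let $\Sigma=\{-\tau e^{i\psi}:\tau\ge0,\ |\psi|\le\theta\}$. The principal power $Y\mapsto Y^\beta$ maps $\mathbb C\setminus\Sigma$ conformally onto the right half-plane.

### A.1 Proof of Theorem 3.1, lower bound

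Put $L'=\kappa'\mu$ and $Y(z)=(\mu-z)/(L'-z)$. The set $K=Y^{-1}(\Sigma\cup\{\infty\})$ is a compact lens with corners $\mu$ and $L'$. It does not contain $0$.

**Lemma A.1 (Disagreement creates complex curvature).** Let $z\in K$, and identify $\mathbb R^2$ with $\mathbb C$. For any $x^\star$, there are quadratic losses satisfying Assumption 1, and a choice of local models satisfying Assumption 2, such that $g=z(\bar x-x^\star)$ for every $\bar x$.

*Proof.* We first find $a\in[\mu,L)$ with
$$|z-a|\le\alpha a(L-a)/L.\tag{3}$$
For $z=\mu$, take $a=\mu$. Otherwise, with $c=\cos\theta$, we can write
$$z=\mu+(L-\mu)\zeta,\qquad 1/\zeta=c^{-2}+\tau e^{i\psi},\qquad\tau\ge0,\ |\psi|\le\theta.$$
Define $s$ by $1/s=c^{-2}+\tau\cos\psi$. Then $|\zeta-s|=s|\zeta|\tau|\sin\psi|$. Since $\cos\psi\ge c$,
$$|1/\zeta|\ge\operatorname{Re}(e^{-i\psi}/\zeta)=\tau+c^{-2}\cos\psi\ge\tau+1/\cos\psi.$$
Thus $\tau|\zeta|\le1-(1+\tau\cos\psi)^{-1}\le1-s$, and $|\zeta-s|\le\alpha s(1-s)$. Take $a=\mu+(L-\mu)s$. Then $s\le a/L$ and $(L-\mu)(1-s)=L-a$, which gives (3).

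Let $u=\bar x-x^\star$ and $\delta=\frac{z-a}{L-a}u$. Give half of the nodes the loss $\frac L2|x-x^\star|^2$ and the model $\bar x+\delta$. Give the others the loss $\frac{2a-L}2|x-x^\star|^2$ and the model $\bar x-\delta$. All losses are $L$-smooth, and $\nabla f(\bar x)=au$. We have $g=au+(L-a)\delta=zu$. By (3), $\Xi=|\delta|\le\alpha a|u|/L$. ∎

**A polynomial bound.** The function $\Phi=(1-Y^\beta)/(1+Y^\beta)$ is holomorphic outside $K$, has modulus below one, and vanishes at infinity. Its value $\rho:=\Phi(0)$ is the ratio in the theorem.

Let $\mathcal P$ be the set of real polynomials $P$ of degree at most $T$ with $P(0)=1$. For $P\in\mathcal P$, the product $P\Phi^T$ is holomorphic outside $K$, including at infinity. The maximum principle gives $\max_K|P|\ge\rho^T$.

For each $z$, $|P(z)|^2$ is a positive semidefinite quadratic form in the coefficients of $P$. The convex hull of these forms over $z\in K$ is compact. By Sion's minimax theorem, there are finitely many $z_j\in K$ and weights $\omega_j\ge0$ with sum one such that
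$$\sum_j\omega_j|P(z_j)|^2\ge\rho^{2T}\qquad\text{for all }P\in\mathcal P.\tag{4}$$

**The instance.** Translate so that $\bar x_0=0$. Take the direct sum of the instances of Lemma A.1 for the $z_j$, in real dimension $d_0$, with minimizer $v=(\sqrt{\omega_j})_j$. Both assumptions are preserved. We have $\|v\|=1$ and $g=N(\bar x-v)$, where $N=\operatorname{diag}(z_j)$.

Let $\mathcal K_t$ be the real span of $Nv,\dots,N^tv$, with $\mathcal K_0=\{0\}$. By (4), $\operatorname{dist}(v,\mathcal K_T)\ge\rho^T$.

**Arbitrary methods.** Embed this instance in $\mathbb R^{d_0+T}$ by a linear isometry $U$. On the orthogonal complement, give every node curvature $\mu$ and no disagreement. Then $x^\star=Uv$ and
$$g_t=UN(U^\top\bar x_t-v)+\mu(I-UU^\top)\bar x_t.$$

We construct $U$ during the run. Once $\bar x_t$ is chosen, extend $U$ from $\mathcal K_t$ to $\mathcal K_{t+1}$. Map the new direction, if there is one, orthogonally to the existing image and to $\bar x_1,\dots,\bar x_t$. After $\bar x_T$, complete $U$ in the same way.

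Then $U^\top\bar x_t\in\mathcal K_t$ for every $t\le T$, so $g_t$ depends only on the part of $U$ already fixed. Finally, $\|\bar x_T-x^\star\|\ge\|U^\top\bar x_T-v\|\ge\rho^T$. ∎

### A.2 Proof of Proposition 3.2, realization by gossip

Take the instance and the models $X_0,\dots,X_T$ of Theorem 3.1 with $n=2d$. Add linear terms to the local losses whose gradients are the columns of $R[I,-I]$. This changes neither $f$ nor any $g_t$.

Let $Z_t$ be the bracket in (D-MOM) with its mean column subtracted. That mean is $\bar x_{t+1}$. As $R\to\infty$,
$$Z_t=-R\Big(\sum_sh_{t,s}\Big)[I,-I]+O(1).$$
Hence $Z_t$ has rank $d$ for large $R$, and its pseudoinverse $Z_t^+$ tends to zero.

Put $D_t=X_{t+1}-\bar x_{t+1}\mathbf 1^\top$ and $E_t=Z_t^+D_t$. Then $Z_tE_t=D_t$. Since $D_t\mathbf 1=Z_t\mathbf 1=0$, we also have $E_t\mathbf 1=0$ and $\mathbf 1^\top E_t=0$.

Choose $R$ so that $\|E_t\|_2\le1/(2n)$ for all $t<T$. Then $W_t=\frac1n\mathbf 1\mathbf 1^\top+E_t$ is doubly stochastic and produces $X_{t+1}$. It multiplies any consensus distance by at most $\|E_t\|_2\le1/2$. ∎

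### A.3 Proof of Theorem 3.3, fractional momentum

Let $\beta_0<1$ be the exponent belonging to $\alpha_0$. Set
$$\chi=\frac{1-\alpha_0}8,\qquad\gamma=\frac1L\Big(\frac{\chi^2}2\Big)^{1/(1-\beta_0)},\qquad\eta=\chi\gamma\mu,\qquad\lambda=\eta^\beta.$$
Write $y=1-(1-\lambda)w$ and $Y=y^\nu$, so that $\sum_kc_kw^k=(1-Y)/(1-\eta)$.

Let $r_t=\nabla f(\bar x_t)$ and $e_t=g_t-r_t$, with generating functions $\hat r(w)$ and $\hat e(w)$. Consider a Hessian eigenspace with eigenvalue $a$, and put $b=\gamma a$. Note that $\eta/\chi\le b\le\chi$. On this eigenspace, (2) gives
$$\hat r=\frac{Y-\eta}{(1-w)D}\,r_0-\frac{b(1-Y)}D\,\hat e,\qquad D=(1-b)Y+b-\eta.\tag{5}$$

We work on the disc $|w|\le R:=1+\chi\lambda/(1-\lambda)$. There $|1-y|\le1-(1-\chi)\lambda$, so
$$|y|\le2,\qquad\operatorname{Re}y\ge(1-\chi)\lambda,\qquad\operatorname{Re}y\ge|y|^2/2.$$

**Lemma A.2 (Stability margin).** On this disc, $|D|\ge\alpha b|1-Y|+\chi\eta$.

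*Proof.* Suppose first that $|Y|\le\chi b$. Then $|D|\ge(1-2\chi)b$ and $\alpha b|1-Y|\le(\alpha+\chi)b$. The difference is at least $5\chi b\ge\chi\eta$.

Now suppose $|Y|>\chi b$. Then $|y|\ge\chi b^{\beta_0}\ge2b/\chi$, by the choice of $\gamma$. Put $m=|y|^{\nu-1}\operatorname{Re}y$. The bounds on $\operatorname{Re}y$ give
$$m\ge(1-2\chi)\eta,\qquad b|Y|\le\tfrac\chi2|y|^{\nu+1}\le\chi m.$$

The angle between $Y$ and $\Sigma$ is $\nu(\frac\pi2-|\arg y|)\ge\frac\pi2-|\arg y|$. Hence $\operatorname{dist}(Y,\Sigma)\ge|Y|\cos(\arg y)=m$. The cone $\Sigma$ contains the disc with center $-(b-\eta)$ and radius $\alpha(b-\eta)$. Therefore $|D|\ge(1-b)m+\alpha(b-\eta)$, and
$$|D|-\alpha b|1-Y|\ge(1-2\chi)m-\alpha\eta\ge(1-4\chi-\alpha)\eta\ge\chi\eta.\qquad∎$$

In particular, both multipliers in (5) are holomorphic on the closed disc; the singularity at $w=1$ is removable. The derivative of $y^\nu$ has modulus at most $4$ there, so $|Y-\eta|\le4|1-w|$. The first multiplier is thus bounded by $4/(\chi\eta)$. Since $|D|\le5$, the second is bounded by $(1-\chi\eta/5)/\alpha$.

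Fix $T$, and let $\|r\|_T^2=\sum_{t\le T}R^{2t}\|r_t\|^2$. Setting $e_t=0$ for $t>T$ does not change $r_0,\dots,r_T$. Apply Parseval's identity on $|w|=R$, summed over the eigenspaces, and use $\|e\|_T\le\alpha\|r\|_T$. This gives
$$\|r\|_T\le\frac4{\chi\eta}\|r_0\|+\Big(1-\frac{\chi\eta}5\Big)\|r\|_T.$$
Hence $\|r_T\|\le20(\chi\eta)^{-2}R^{-T}\|r_0\|$. Here $\eta=\Theta(1/\kappa)$ and $\ln R=\Theta(\kappa^{-\beta})$, with constants depending only on $\alpha_0$. Passing from gradients to distances costs one more factor $\kappa$. ∎

### A.4 Proof of Theorem 4.1, recursive momentum

Let $N_0=\lfloor\alpha^{-2}\rfloor\ge10^{12}$ and $\hat\alpha=N_0^{-1/2}$. Then $\alpha\le\hat\alpha\le2\cdot10^{-6}/\ell$.

For $m\ge\mu$, let $\mathcal F_m$ consist of the functions $F=f+\frac m2\|\cdot-c\|^2+\text{const}$. Write $x_F$ for the minimizer, and put $G_F=\|\nabla f(x_F)\|$. We have
$$\nabla F(x)=\big(\nabla f(x)-\nabla f(x_F)\big)+m(x-x_F),$$
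and the two summands have non-negative inner product. Therefore
$$\|\nabla f(x)\|\le\|\nabla F(x)\|+G_F.\tag{6}$$
So one query returns $\nabla F(x)+e$ with $\|e\|\le\hat\alpha(\|\nabla F(x)\|+G_F)$.

An *$m$-solver* takes $F\in\mathcal F_m$ and a point $x_0$, and returns $x$ with
$$m\|x-x_F\|\le\tfrac1{100}\big(m\|x_0-x_F\|+G_F/\ell\big).\tag{7}$$

**Lemma A.3 (From distances to gradients).** Let $J\ge0$ be minimal with $2^Jm\ge L$. Given $F\in\mathcal F_m$ and $x_0$, one call to a $2^sm$-solver for each $s=0,\dots,J$ yields $x$ with
$$\|\nabla F(x)\|\le\tfrac1{30}\big(m\|x_0-x_F\|+G_F\big).$$

*Proof.* Put $m_s=2^sm$ and $F_0=F$. Let $x_{s+1}$ be the output of the solver on $(F_s,x_s)$, and let
$$F_{s+1}=F_s+\tfrac{m_s}2\|\cdot-x_{s+1}\|^2\in\mathcal F_{m_{s+1}}.$$
Write $u_s=x_{F_s}$, $d_s=m_s\|x_{s+1}-u_s\|$ and $S=\sum_{s=0}^Jd_s$.

For $s\ge1$, the optimality of $u_s$ and $u_{s-1}$ gives $\|x_s-u_s\|\le\|x_s-u_{s-1}\|$. Hence $m_s\|x_s-u_s\|\le2d_{s-1}$. By (6),
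$$G_{F_s}\le G_{F_{s-1}}+\|\nabla F_{s-1}(u_s)\|\le G_{F_{s-1}}+d_{s-1}.$$
Sum (7) over the $J+1\le\ell$ calls. This gives $100S\le m\|x_0-x_F\|+G_F+3S$.

Return $x=x_{J+1}$. Then
$$\nabla F(x)=\nabla F_J(x)-\sum_{s<J}m_s(x-x_{s+1}).$$
The first term has norm at most $2d_J$, because $F_J$ is $2m_J$-smooth. Since $\sum_{s<j}m_s\le m_j$, the sum has norm at most
$$\sum_{j=1}^Jm_j\|x_{j+1}-x_j\|\le\sum_{j=1}^J(d_j+2d_{j-1}).$$
Thus $\|\nabla F(x)\|\le3S\le\frac3{97}(m\|x_0-x_F\|+G_F)$. ∎

**Lemma A.4 (A short accelerated run).** Let $2\le N\le N_0$ be an integer, and put $M=10^{-6}mN^2$ and $\xi=\hat\alpha\sqrt N\le1$. Suppose a routine takes $F\in\mathcal F_m$ and a point $y$, and returns $x$ with
$$\|\nabla F(x)+M(x-y)\|\le\tfrac13\big(\|\nabla F(x)\|+\xi G_F\big).\tag{8}$$
Then $N$ calls to it and $N$ further queries form an $m$-solver.

*Proof.* Put $a_k=k/(12M)$, $A_k=\sum_{j\le k}a_j$ and $z_0=x_0$. Note that $a_k^2\le A_k/(6M)$. For $k=1,\dots,N$, let
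$$y_k=\frac{A_{k-1}x_{k-1}+a_kz_{k-1}}{A_k},$$
and let $x_k$ be the output of the routine at $y_k$. Query at $x_k$ to obtain $v_k+e_k$, where $v_k=\nabla F(x_k)$. Set $z_k=z_{k-1}-a_k(v_k+e_k)$.

By (8),
$$M\langle v_k,y_k-x_k\rangle\ge\tfrac12\|v_k\|^2-\tfrac16\xi^2G_F^2.$$
Define $\Psi_k=A_k(F(x_k)-F(x_F))+\frac12\|z_k-x_F\|^2$. Apply convexity at $x_k$, towards $x_{k-1}$ and $x_F$, with weights $A_{k-1}$ and $a_k$. This gives
$$\Psi_k-\Psi_{k-1}\le-A_k\langle v_k,y_k-x_k\rangle+\tfrac{a_k^2}2\|v_k+e_k\|^2+a_k\|e_k\|\|z_{k-1}-x_F\|.$$
The last term is at most $\Psi_{k-1}/N+\frac N2a_k^2\|e_k\|^2$. Moreover,
$$\tfrac12\|v_k+e_k\|^2+\tfrac N2\|e_k\|^2\le\|v_k\|^2+N\|e_k\|^2\le3\|v_k\|^2+2\xi^2G_F^2.$$
The total coefficient of $\|v_k\|^2$ is $3a_k^2-A_k/(2M)\le0$. Therefore
$$\Psi_k\le\Big(1+\frac1N\Big)\Psi_{k-1}+\frac{A_k}{2M}\xi^2G_F^2.$$
Unroll this recursion, using $(1+1/N)^N\le3$, $A_N\ge N^2/(24M)$ and the $m$-strong convexity of $F$:
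$$m^2\|x_N-x_F\|^2\le72\cdot10^{-6}\,m^2\|x_0-x_F\|^2+3\cdot10^6\,\hat\alpha^2G_F^2.$$
Since $\hat\alpha\le2\cdot10^{-6}/\ell$, this implies (7). ∎

**Constructing the solvers.** Put $\kappa_m=1+L/m$ and $N_1=\lceil10^3\sqrt{10\kappa_m}\rceil$. We apply Lemma A.4 with $N=\min(N_0,N_1)$. Below, $v=\nabla F(x)$, and $r$ is the left side of (8). Note that $M\|x-y\|\le\|v\|+r$.

*Base case: $N_1\le N_0$.* Here $M\ge10(L+m)$. Take one step $x=y-(\nabla F(y)+e)/M$. Then $\|v-\nabla F(y)\|\le(\|v\|+r)/10$, and
$$r\le(1+\hat\alpha)\|v-\nabla F(y)\|+\hat\alpha(\|v\|+G_F)\le\tfrac15(\|v\|+r)+\hat\alpha G_F.$$
This implies (8), since $N\ge3000$.

*Recursive case: $N_1>N_0$.* Here $\xi=1$ and $M=qm$, where $q=10^{-6}N_0^2$ satisfies $10^{18}\le q<10\kappa_m$. Apply Lemma A.3 to $H=F+\frac M2\|\cdot-y\|^2\in\mathcal F_{m+M}$, starting from $y$. Then $r=\|\nabla H(x)\|$.

By (6), $G_H\le G_F+M\|y-x_H\|$. Strong convexity gives $M\|x-x_H\|\le r$, so $M\|y-x_H\|\le\|v\|+2r$. Hence
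$$r\le\tfrac1{30}\big(3M\|y-x_H\|+G_F\big)\le\tfrac1{10}(\|v\|+2r)+\tfrac1{30}G_F,$$
which implies (8). This case arises only for $m<L$, and it calls solvers with parameter at least $2m$. The recursion therefore terminates.

**Counting queries.** Define $\vartheta$ by $(q/33)^\vartheta=4N_0$. Since $\alpha\le10^{-6}$,
$$0<\vartheta-\frac12=\frac{\ln4+\frac12\ln(3.3\cdot10^7)}{2\ln N_0-\ln(3.3\cdot10^7)}\le\frac4{\ln(1/\alpha)}.$$
We show by induction that the $m$-solver uses at most $B\kappa_m^\vartheta$ queries, with $B=7000$. The base case uses $2N_1\le B\sqrt{\kappa_m}$.

In the recursive case, $\kappa_{m+M}\le11\kappa_m/q$. By the minimality of $J$, the $s$-th solver called in Lemma A.3 has
$$\kappa_{2^s(m+M)}\le3\cdot2^{-s}\kappa_{m+M}\le33\cdot2^{-s}\kappa_m/q.$$
As $33\kappa_m/q>1$, the total is at most
$$N_0\Big(1+B(33\kappa_m/q)^\vartheta\sum_{s\ge0}2^{-s/2}\Big)\le4N_0B(33\kappa_m/q)^\vartheta=B\kappa_m^\vartheta.$$

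**The outer loop.** From a point $x$, run the $\mu$-solver on $F=f+\frac\mu2\|\cdot-x\|^2$. We have $G_F=\mu\|x-x_F\|$ and $\|x-x_F\|\le\|x-x^\star\|$. Strong convexity of $f$ gives $\|x_F-x^\star\|\le\frac12\|x-x^\star\|$. By (7), the output lies within $0.52\|x-x^\star\|$ of $x^\star$. So $O(\log\frac1\varepsilon)$ repetitions suffice.

All loop lengths and coefficients depend only on $\mu,L,\alpha$. Every query point is $\bar x_0$ plus a fixed linear combination of earlier answers, so this is a momentum method. ∎

### A.5 Proof of Proposition 4.2, memory lower bound

Put $Q(w)=1-\sum_jq_jw^j$ and $P(w)=\sum_jp_jw^j$. On the instance of Lemma A.1 for $z\in K$, the errors $u_t=\bar x_t-x^\star$ satisfy
$$\sum_tu_tw^t=\frac{Q(w)\,u_0}{(1-w)(Q(w)+zP(w))}.$$
By hypothesis, this function is holomorphic for $|w|<1/\rho$. Cancel any common factor of $P$ and $Q$. Then $Q(1)=0$, and $Q+zP$ has no zero in that disc for any $z\in K$.

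Let $V=(Q+\mu P)/(Q+L'P)$. The equation $V=(\mu-z)/(L'-z)$ is equivalent to $Q+zP=0$. Thus $V$ maps the disc into $\mathbb C\setminus\Sigma$. It equals $1$ at $w=0$ and $1/\kappa'$ at $w=1$.

Change variables to $s=(1-\rho w)/(1+\rho w)$, which ranges over the right half-plane. Then $V$ is a constant times at most $2k$ factors $(s+a_j)^{\pm1}$, with $\operatorname{Re}a_j\ge0$. It is positive for $s>0$. For such $s$, define
$$\phi(s)=\frac{d\ln V}{d\ln s}=\sum_j\pm\frac s{s+a_j},\qquad\phi_0(s)=\sum_j\pm\mathbf 1\{s>|a_j|\}.$$

The Schwarz–Pick lemma for the half-plane map $V^\beta$ gives $\phi\le\nu<2$. Since $\phi_0$ is an integer, the cases $\phi_0\le1$ and $\phi_0\ge2$ both give
$$\phi\le1+\frac{|\phi-\phi_0|}{2-\nu}.$$

Because $|s+a_j|\ge\max(s,|a_j|)$, the $j$-th terms of $\phi$ and $\phi_0$ differ by at most $\min(s/|a_j|,|a_j|/s)$. Hence $\int_0^\infty|\phi-\phi_0|\,ds/s\le4k$. Integrating from $s=(1-\rho)/(1+\rho)$ to $s=1$ yields
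$$\ln\kappa'\le\ln\frac{1+\rho}{1-\rho}+\frac{4k}{2-\nu}\le\ln\frac2{1-\rho}+\frac{2\pi k}\theta.\qquad∎$$

### A.6 Proof of Proposition 4.3, convex local losses

Let the local models $x_i$ have mean $y$ and averaged gradient $g$. Put
$$\tilde f=\frac1n\sum_i\big[f_i(x_i)+\langle\nabla f_i(x_i),y-x_i\rangle\big].$$
Convexity and smoothness of the $f_i$ give, for all $u$,
$$0\le f(u)-\tilde f-\langle g,u-y\rangle\le\tfrac L2\big(\|u-y\|^2+\Xi^2\big).$$
By (1), $L\Xi\le\frac\alpha{1-\alpha}\|g\|\le\|g\|/\sqrt2$. Use the upper bound at $y-g/L$ and the lower bound at $u$:
$$f(y-g/L)\le f(u)+\langle g,y-u\rangle-\frac{\|g\|^2}{4L}.\tag{9}$$

Now take $a_k=k/(4L)$, and define $A_k$, $y_k$ and $\Psi_k$ as in Lemma A.4, with $f$ in place of $F$. Query at $y_k$, and set $x_k=y_k-g/L$ and $z_k=z_{k-1}-a_kg$.

Apply (9) at $u=x_{k-1}$ and $u=x^\star$, with weights $A_{k-1}$ and $a_k$. Since $a_k^2/2\le A_k/(4L)$, we get $\Psi_k\le\Psi_{k-1}$. Therefore $\|x_N-x^\star\|^2\le8\kappa\|x_0-x^\star\|^2/N^2$. Restarting every $\lceil6\sqrt\kappa\rceil$ iterations at least halves the distance each time. ∎
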